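# The best possible under-bagging for a Gaussian mixture with inverse-Wishart covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging (UB) trains $K$ classifiers, each on all minority examples and a random part of the majority examples, and combines their outputs. Sharp high-dimensional analyses of UB fix the base learner. For isotropic noise they suggest that UB is as good as a tuned fit to the entire data, and that a finite ensemble costs only $O(1/K)$.

We determine the best $F$-measure of UB when both the base learner and the aggregation rule are free. The data follow a two-component Gaussian mixture with an unknown origin, Gaussian centroids and an unknown inverse-Wishart covariance. The dimension $N$ and the class sizes diverge proportionally at fixed $K$, and each member reports $o(N)$ bits per test input. We prove an explicit formula for the optimum and show that averaging linear logits attains it.

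The gap to a single ridge discriminant on the pooled data decays as $K^{-\theta}$ whenever an explicit exponent $\theta$ is below one. For balanced bags and the least informative covariance prior, $\theta\to\log_2(1+\alpha^+)$ as the majority class grows, where $\alpha^+$ is the number of minority examples per dimension. For these bags and this prior, recovering a fixed fraction of the pooled signal-to-noise ratio takes a number of bags exponential in $1/\alpha^+$ as $\alpha^+\to0$. Among base learners with asymptotically Gaussian logits and finite resampling variance, an infinite ensemble can equal the pooled optimum if and only if $\theta>1$.

## 1 Introduction

Under-bagging (Wallace et al., 2011) adapts bagging (Breiman, 1996) to imbalanced classes. Every member of the ensemble receives the whole minority class and a random subsample of the majority class. The hope is that averaging over members recovers what each of them discarded.

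Takahashi (2024) examined this hope with the replica method, for ridge-regularized linear classifiers on a mixture with isotropic noise. In that analysis the logit averaged over $K$ bags is Gaussian, with a variance proportional to $q+v/K$. The infinite ensemble improves as the majority class grows, and it nearly ties with one optimally weighted fit to the entire data. That paper leaves open how far this similarity extends to other data, and it identifies the number of bags as the main cost of the method.

With isotropic noise, extra majority examples can only help to locate a centroid. With an unknown covariance, they also reveal which directions are noisy, and a bag with fewer examples than dimensions sees only a fragment of that information. If one particular base learner fails to use the fragments, a better learner or a better voting rule might still succeed. We therefore ask how well *any* ensemble of $K$ under-sampled learners can perform.

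We answer this question exactly for a Gaussian version of the same mixture, with an unknown origin and an inverse-Wishart covariance. The proportional limit is taken at fixed $K$, and the bags are drawn independently and uniformly. Our contributions in this setting are the following.

- We find the optimal $F$-measure over all base learners and all aggregation rules, provided that each member reports $o(N)$ bits about the test input (Theorem 1). Model size and computation are unrestricted, so neural networks and trees are included. An average of linear logits is optimal.
- The gap to the Bayes-optimal pooled classifier decays with an explicit exponent that can be arbitrarily close to zero (Theorem 2). For balanced bags and the least informative prior, the number of bags needed grows exponentially in the number of dimensions per minority example. For each $K$, there are parameters at which one ridge discriminant is almost perfect and every such $K$-bag ensemble is almost at chance.
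- For base learners that obey the Gaussian $q+v/K$ law, we find the exact region in which an infinite ensemble can equal the pooled optimum (Theorem 3).

The proofs are in the appendices and do not use the replica method.

### 1.1 Further related works

Bagged least squares acts as ridge regularization (Sollich and Krogh, 1995; LeJeune et al., 2020). Patil and Du (2023) proved this for general covariances, and the first assertion of our Lemma 3 is a version of their equivalence. Sharp risks for bagged convex estimators were obtained by Clarté et al. (2024), Bellec and Koriyama (2024) and Koriyama et al. (2024). Dobriban and Sheng (2020) optimized the weights in one-shot averaging of ridge estimators and quantified its loss against pooled training. Shamir et al. (2014) showed that bias can make one-shot averaging of empirical risk minimizers ineffective. These results concern specified families of estimators, as do the analyses of single classifiers by Dobriban and Wager (2018) and Mignacco et al. (2020).

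Barnes et al. (2020) bound the Fisher information in short messages and derive lower bounds for arbitrary distributed procedures, up to constants and for independent samples. We need the exact constant, for overlapping bags that share an unknown covariance. We also work with the conditional expectation of a score given the messages.

Three other ideas shaped the proof. Short messages cannot estimate an inner product at the scale of its fluctuations, as in the gap-Hamming problem (Chakrabarti and Regev, 2012). Conjugate priors give conditional expectation operators with explicit spectra (Diaconis et al., 2008). Finally, the subtraction of $K-1$ copies of a common term in Proposition 1 resembles the Bayesian committee machine (Tresp, 2000).

### 1.2 Notations

| Notation | Description |
|---|---|
| $N$ | input dimension |
| $M^+,\ M^-$ | numbers of minority and majority examples |
| $K,\ p$ | number of bags, resampling rate of the majority class |
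| $[n]$ | $\{1,\dots,n\}$ |
| $\Phi$ | standard normal distribution function |
| $\mathcal W(\nu,A)$ | Wishart law with $\nu$ degrees of freedom and scale $A$ |
| $\lvert\cdot\rvert,\ \Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean, operator and Frobenius norms |
| $\asymp$ | equality up to positive factors bounded uniformly in $K$ |

## 2 Problem setup

Draw $\Sigma^{-1}\sim\mathcal W(\nu_0,I_N)$ with an integer $\nu_0\ge N$, and independently draw $\mathbf v\sim\mathcal N(0,I_N)$. Given these, examples are independent, and an example with label $y=\pm1$ is

$$
x=x_0+\Sigma^{1/2}\Big(\frac{y\,\mathbf v}{\sqrt{\Delta N}}+g\Big),\qquad g\sim\mathcal N(0,I_N).
$$

This is the isotropic mixture with noise variance $\Delta>0$, observed in unknown affine coordinates. The training set has $M^+$ positive and $M^-$ negative examples.

The origin $x_0$ has a flat prior. By this we mean that every rule sees its inputs only after subtraction of the minority sample mean $\bar x^+$. Equivalently, rules are translation invariant, as regularized linear classifiers with an unpenalized bias are.

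Bag $k\in[K]$ contains all minority examples and those majority examples $i$ with $c_{ki}=1$. The $c_{ki}$ are independent Bernoulli$(p)$ variables, independent of the data, with $p\in(0,1)$.

**Definition 1 (Ensemble).** In an *$L$-bit ensemble*, member $k$ outputs one of $2^L$ values. Its output is an arbitrary measurable function of its own bag, including the indices, of the test input, and of a shared independent random seed. The predicted label $\hat y$ is an arbitrary measurable function of the $K$ outputs, the minority data, the test input and the seed.

The limit $L$ applies to a prediction, not to the trained model. A vote takes one bit, and a floating-point logit takes a fixed number. Poisson sampling with replacement at rate $\mu_*$ is included with $p=1-\exp(-\mu_*)$, since a member can generate the multiplicities itself.

Let $\mathcal S$ and $\mathcal R$ be the probabilities of a correct prediction on the two classes, taken over all randomness. The $F$-measure is

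$$
\mathcal F=\frac{2}{1/\mathcal S+1/\mathcal R}\le\frac{\mathcal S+\mathcal R}{2}.
$$

In the *large system limit* (LSL), $K,p,\Delta$ are fixed, $N\to\infty$, and

$$
M^\pm/N\to\alpha^\pm\in(0,\infty),\qquad \nu_0/N\to1+a_0,\quad a_0\in[0,\infty).
$$

The prior with $a_0=0$ is the least informative in this family. For large $a_0$, the covariance is close to a multiple of the identity. Bags are *balanced* if $p=\alpha^+/\alpha^-$. In all statements about large $K$, the LSL is taken first.

## 3 Asymptotics of the optimal ensemble

The optimum depends on a few explicit scalars.

**Definition 2 (Parameters).** Put

$$
a=a_0+\alpha^+,\qquad d=\frac4\Delta+\frac1{\alpha^+},\qquad\gamma=\alpha^-,\qquad\gamma_b=p\alpha^-,
$$

$$
r=\frac{\gamma}{(1+a)(a+\gamma)},\qquad
\rho=\frac{\gamma_b(a+\gamma)}{\gamma(a+\gamma_b)},\qquad
\rho_0=\frac{d+1/\gamma}{d+1/\gamma_b}.
$$

The last three numbers lie in $(0,1)$. The *pooled signal-to-noise ratio* and the *efficiency of $K$ bags* are

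$$
\omega^2=\frac{a+\gamma}{1+a+\gamma}\cdot\frac{4}{\Delta^2(d+1/\gamma)},\qquad
\eta_K=(1-r)\sum_{j=0}^\infty r^j\,\frac{K\rho_0\rho^j}{1+(K-1)\rho_0\rho^j}.\tag{1}
$$

Let $W^+$ be the centered scatter matrix of the minority class. Let $\bar x^k$ and $W^{-,k}$ be the mean and the centered scatter matrix of the majority examples in bag $k$. For $\lambda\ge1$, define the ridge discriminant

$$
\hat s^k_\lambda(x)=N\,(x-\bar x^+)^\top\big(W^{-,k}+\lambda(I+W^+)\big)^{-1}(\bar x^+-\bar x^k).\tag{2}
$$

We set it to zero if the bag has no majority example. Define $\hat s_\lambda$ in the same way from the entire majority class. The weight vector of $\hat s_1$ is a positive multiple of that of ridge least squares on the pooled data.

**Theorem 1 (Optimal $F$-measure).** In the model of Section 2, the following hold at the LSL.

1. Every sequence of $L_N$-bit ensembles with $L_N=o(N)$ satisfies
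$$
\limsup\mathcal F\le\limsup\frac{\mathcal S+\mathcal R}{2}\le\Phi\big(\omega\sqrt{\eta_K}\big).
$$
2. There is a sequence of linear base learners for which the sign of the averaged logit has $\mathcal S,\mathcal R,\mathcal F\to\Phi(\omega\sqrt{\eta_K})$. Each logit is a constant plus a finite linear combination of the discriminants (2). The penalties and coefficients are deterministic and depend on $N$, $K$ and the model constants. Rounding the logits to $O(\log N)$ bits preserves the limit.
3. Among all rules that see the entire data, the largest limiting $F$-measure is $\Phi(\omega)$. It is attained by thresholding $\hat s_1$ at a constant.

Formula (1) can be read as follows. The Bayes logit splits into orthogonal modes, and mode $j$ carries a fraction $(1-r)r^j$ of its variance. One bag estimates mode $j$ with squared correlation $\rho_0\rho^j$. The fraction in (1) is the squared correlation obtained by averaging $K$ such estimates. Part 1 says that nonlinear learners and aggregators extract nothing more.

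### 3.1 Cross-checking with limiting cases

For $K=1$, the product $\omega^2\eta_1$ equals $\omega^2$ with $\gamma$ replaced by $\gamma_b$. This is part 3 applied to a single bag. As $K\to\infty$, we have $\eta_K\to1$.

As $a_0\to\infty$, the covariance becomes known and $r\to0$. Only the mode $j=0$ remains, and

$$
\eta_K\to\Big(1+\frac{\rho_0^{-1}-1}{K}\Big)^{-1}.
$$

This is the $q+v/K$ dependence found by Takahashi (2024) for isotropic noise.

## 4 Under-bagging and pooled training

### 4.1 Finitely many bags

Define

$$
\theta=\frac{\log r}{\log\rho}.
$$

For $a_0=0$ and balanced bags, $r^{-1}=(1+\alpha^+)(1+p)$ and $\rho=(1+p)/2$. Hence

$$
\theta=\frac{\log[(1+\alpha^+)(1+p)]}{\log[2/(1+p)]}\ \longrightarrow\ \log_2(1+\alpha^+)\qquad(\alpha^-\to\infty).\tag{3}
$$

**Theorem 2 (Number of bags).** The efficiency (1) has the following properties.

1. For fixed model constants and $K\ge2$,
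$$
1-\eta_K\asymp
\begin{cases}
K^{-\theta},&\theta<1,\\
K^{-1}\log K,&\theta=1,\\
K^{-1},&\theta>1.
\end{cases}
$$
The gap $\Phi(\omega)-\Phi(\omega\sqrt{\eta_K})$ has the same order.
2. Let $a_0=0$, let the bags be balanced, and fix $\alpha^-$ and $x>0$. If $\alpha^+\to0$ and $K=\lceil2^{x/\alpha^+}\rceil$, then, uniformly in $\Delta$,
$$
\eta_K\to1-\exp\{-x(1+1/\alpha^-)\}.
$$
3. Let $a_0=0$ and let the bags be balanced. For every $K$, $\alpha^-$ and $\epsilon>0$, there are $\alpha^+$ and $\Delta$ such that
$$
\Phi(\omega)\ge1-\epsilon\qquad\text{and}\qquad\Phi(\omega\sqrt{\eta_K})\le\tfrac12+\epsilon.
$$

For example, take $a_0=0$, $\alpha^+=0.05$, $\alpha^-=5$ and balanced bags. Then $\theta\approx0.086$, $\eta_{100}<0.40$ and $\eta_{10^6}<0.73$.

Slow decay does not require a badly conditioned covariance. For any finite $a_0$ and balanced bags,

$$
\theta\to\frac{\log(1+a)}{\log(1+a/\alpha^+)}\qquad(\alpha^-\to\infty).
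$$

This limit is below one exactly when $\alpha^+<1$.

### 4.2 Infinitely many bags

The optimal learner in Theorem 1 changes with $K$. The usual practice is to fix the learner and add bags.

**Definition 3 (Regular learner).** Consider a sequence of real-valued base learners, indexed by $N$, used in every bag and not depending on $K$. It is *regular* if there are constants $B,m\in\mathbb R$, $q>0$ and $v\in[0,\infty)$ with the following property. For every $K$, the averaged logit given the label $y$ converges in law at the LSL to

$$
\mathcal N(B+ym,\ q+v/K).
$$

Its infinite-ensemble $F$-measure $\mathcal F_\infty$ is the harmonic mean of $\Phi((m+B)/\sqrt q)$ and $\Phi((m-B)/\sqrt q)$.

This is the form of Claim 3 of Takahashi (2024), with $\Delta$ absorbed into $q$ and $v$. It requires neither linearity nor convexity.

**Theorem 3 (When UB can equal pooled training).** In the model of Section 2, a regular learner with $\mathcal F_\infty=\Phi(\omega)$ exists if and only if $\theta>1$. If $\theta<1$, every regular learner satisfies

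$$
1-\frac{m^2}{q\,\omega^2}\ \ge\ C\,(1+v/q)^{-\theta/(1-\theta)},
$$

where $C>0$ depends only on the model constants.

For $a_0=0$ and balanced bags, the condition $\theta>1$ reads

$$
(1+\alpha^+)(1+\alpha^+/\alpha^-)^2>2.
$$

Thus, when $\alpha^+<1$, enlarging the majority class eventually makes every regular learner strictly worse than pooled training, even with infinitely many bags. The gap can then be made small only by making the resampling variance $v/q$ large.

## 5 Summary and Discussions

We determined the optimal performance of under-bagging in a Gaussian mixture with an inverse-Wishart covariance. When the covariance is known, only one mode carries information and averaging recovers it at rate $1/K$. When it is unknown, there are infinitely many modes, and the visibility of a mode from a single bag decays geometrically. The competition between this decay and the decay of the signal produces the exponent $\theta$. So the near equivalence of UB and a tuned full-data fit can fail within Gaussian data, and no change of architecture or voting rule within Definition 1 repairs it.

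The exact formula relies on the conjugate prior and on fixed $K$. The pooled benchmark is a ridge discriminant with an adjusted bias; we have not analyzed weighted logistic regression in this model. The upper bound does not cover adaptively chosen bags, as in boosting, or an aggregator with its own access to the majority data. Finding the exponent for other covariance spectra remains open.

## Appendix A. Derivation of Theorem 1

We first reduce classification to testing the sign of a location parameter. We then show that, as seen through short outputs, the score of this problem equals a sum of single-bag statistics. This sum is therefore asymptotically sufficient.

### A.1 Additional notations

For a random quantity, $Y=O(\epsilon_N)$ means that for every finite $q$, the ratio $\Vert Y\Vert_{L^q}/\epsilon_N$ is bounded for large $N$, uniformly in example indices. We write $Y=o(\epsilon_N)$ if these ratios tend to zero. For vectors, the notation refers to the Euclidean norm.

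These relations are preserved by products and conditional expectations. A maximum of $O(N)$ variables that are $O(1)$ is $O(N^\epsilon)$ for every $\epsilon>0$. An $O(1)$ variable that converges in probability to a constant equals that constant plus $o(1)$.

We use the Sherman–Morrison formula and three standard facts.

- **(F1)** For a standard Gaussian $\nu\times N$ matrix $G$ with $\nu\ge N\ge2$,
$$
\mathbb P\big(\Vert G^\dagger\Vert\ge3t\sqrt\nu/(\nu-N+1)\big)\le t^{-(\nu-N+1)}
$$
(Halko et al., 2011, Proposition A.3). Hence $\Vert(G^\top G)^{-1}\Vert=O(1/N)$ if $\nu/N$ has a limit greater than one. Also $\Vert G\Vert=O(\sqrt N)$ whenever $\nu=O(N)$.
- **(F2)** For a standard Gaussian vector $g$ and a fixed matrix $A$, $\Vert g^\top Ag-\operatorname{tr}A\Vert_{L^q}\le C_q\Vert A\Vert_F$.
- **(F3)** For independent bits $c_j$, the Efron–Stein inequality gives $\operatorname{Var}\varphi(c)\le\sum_j\mathbb E(\varphi(c^{\oplus j})-\varphi(c))^2$, where $c^{\oplus j}$ is $c$ with bit $j$ flipped.

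### A.2 Reduction to a location problem

Put $n=M^-$, $\nu=\nu_0+M^+$ and $d_N=4/\Delta+N/M^+$. Then $\nu/N\to1+a>1$ and $d_N\to d$. For a unit vector $e$ and $t\in\mathbb R$, let $P_t$ be the law of $D=(x_1,\dots,x_n)$, where

$$
\Sigma^{-1}\sim\mathcal W(\nu,I),\qquad
\mu\mid\Sigma\sim\mathcal N(0,d_N\Sigma/N),\qquad
x_i=\frac{te}{N}+\mu+\Sigma^{1/2}g_i.\tag{4}
$$

The bags are drawn independently, as before.

In the original problem, let the test input $x$ have a uniform label $y$. Set

$$
\xi=x-\bar x^+,\quad
\Omega=I+W^++\xi\xi^\top,\quad
\tilde\xi=\Omega^{-1/2}\xi,\quad
\delta_N=\frac1{M^+}+\frac2{\Delta N}.
$$

Let $\mathcal C$ consist of $\xi$ and the centered minority data.

**Lemma 1.** After a change of the joint law by $O(N^{-1/2})$ in total variation, the following hold. The label is independent of $\mathcal C$. Given $(\mathcal C,y)$, the vectors

$$
x_i=\Omega^{-1/2}(x_i^--\bar x^+-\delta_N\xi)
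$$

have law $P_{yt_N}$, with $e=-\tilde\xi/|\tilde\xi|$ and $t_N=2|\tilde\xi|/\Delta\le2/\Delta$. Moreover, in probability,

$$
t_N\to t_*:=\frac{2}{\Delta\sqrt{1+a}}.
$$

*Proof.* Let $\mu'$ be the majority centroid minus $\bar x^+$. Given $(\Sigma,y)$, the pair $(\xi,\sqrt N\mu')$ is centered Gaussian. It is independent of the centered minority data and of the majority noise. Its covariance is the tensor product of $\Sigma$ with

$$
\begin{pmatrix}1+O(1/N)&\sqrt N\,\delta_{N,y}\\ \sqrt N\,\delta_{N,y}&d_N\end{pmatrix},
\qquad \delta_{N,y}=\delta_N-\frac{2y}{\Delta N}.
$$

Replace this pair by $\xi\sim\mathcal N(0,\Sigma)$ and $\mu'=\delta_{N,y}\xi+\mu_0$, where $\mu_0\sim\mathcal N(0,d_N\Sigma/N)$ is conditionally independent of $\xi$. The $2\times2$ matrix changes by $O(1/N)$ and has a nonsingular limit. The Kullback–Leibler divergence is therefore $N\cdot O(N^{-2})$, and Pinsker's inequality gives the total variation bound.

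In the modified model, $y$ is independent of $\mathcal C$. Conjugacy gives $\Sigma^{-1}\mid\mathcal C\sim\mathcal W(\nu,\Omega^{-1})$, and whitening by $\Omega^{-1/2}$ gives (4).

Finally, $|\tilde\xi|^2=Q/(1+Q)$ with $Q=\xi^\top(I+W^+)^{-1}\xi$. This $Q$ has the law of $g^\top A^{-1}g$ for independent $g\sim\mathcal N(0,I)$ and $A\sim\mathcal W(\nu-1,I)$. That law is $\chi^2_N/\chi^2_{\nu-N}$, so $Q\to1/a$. ∎

After conditioning on $\mathcal C$ and the seed, any ensemble becomes a deterministic ensemble for deciding the sign of $t$ in (4).

### A.3 Ridge statistics

In this subsection and the next we work under $P_0$. Let $X$ have rows $x_i^\top$. By (F1),

$$
\Vert\Sigma\Vert=O(1/N),\qquad|\mu|=O(N^{-1/2}),\qquad\Vert X\Vert=O(1).
$$

The law $P_0$ is rotation invariant. When taking inner products of $e$ with rotation-equivariant vectors, we may therefore replace $e$ by an independent uniform unit vector. In particular,

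$$
Y\text{ equivariant and }Y=o(\sqrt N)\quad\Longrightarrow\quad e\cdot Y=o(1).\tag{5}
$$

We parametrize ridge penalties by $z\in(0,r]$:

$$
f=\frac{az}{1-z},\qquad
\tau=\frac f{\gamma-f},\qquad
\lambda=\frac{(1-f)(\gamma-f)}{f(a+f)}=1+\frac{\gamma(1-z)(1-z/r)}{a^2z}.\tag{6}
$$

As $z$ increases, $\lambda$ decreases from $\infty$ to $1$. At $z=r$ we have $\tau=1/(a+\gamma)$. Define

$$
\mathbf m=\sum_ix_i,\qquad W=\sum_ix_ix_i^\top,\qquad W^\circ=W-\mathbf m\mathbf m^\top/n,\qquad R^\circ=(W^\circ+\lambda)^{-1},
$$

$$
w_z=(W+\lambda)^{-1}\mathbf m,\qquad
V_z=\frac{R^\circ\mathbf m}{a\gamma\tau},\qquad
b_z=e\cdot V_z,\qquad
\sigma^2=\frac{d+1/\gamma}{a}.
$$

A superscript $(i)$ means that example $i$ is omitted, if present.

The same definitions apply to bag $k$, with sums over that bag and with $\gamma_b$ in place of $\gamma$. They give $w^k_z,V^k_z,b^k_z$ for $z\in(0,r_b]$, and constants $\tau_b,\lambda_b,r_b,\sigma_b$. Note that

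$$
r_b=\rho r,\qquad\sigma^2=\rho_0\sigma_b^2.
$$

**Lemma 2.** Statements (a)–(d) hold for the pool and, with the bag constants, for each bag.

- (a) $\operatorname{tr}\Sigma R^\circ=\tau+o(1)$ and $e^\top R^\circ e=\tau(a+f)+o(1)$.
- (b) With $\tau_i=x_i^\top(W^{(i)}+\lambda)^{-1}x_i$, we have $\max_{i\le n}|\tau_i-\tau|=o(1)$.
- (c) $w_z=\dfrac{af}{1+df}V_z+o(\sqrt N)$.
- (d) $V_z\cdot V_{z'}/N=\sigma^2/(1-zz'/r)+o(1)$.
- (e) For the pool sum $\mathbf m$, the quantity $\mathbf m\cdot w^k_z/N$ is a constant plus $o(1)$.

*Proof.* For a bag, condition on its indices. Its size divided by $N$ is $\gamma_b+o(1)$, so the same arguments apply.

(a) Write $\Sigma^{-1}=G^\top G$ and $W^\circ=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, where $G$ and $Z$ are independent standard Gaussian matrices with $\nu$ and $n-1$ rows. Put $Q=Z^\top Z+\lambda G^\top G$. Then

$$
\operatorname{tr}\Sigma R^\circ=\operatorname{tr}Q^{-1}=:\hat\tau,\qquad
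\operatorname{tr}R^\circ=\operatorname{tr}G^\top GQ^{-1}.
$$

Consider a row $g$ entering $Q$ with weight $s\in\{1,\lambda\}$. Sherman–Morrison, (F1) and (F2) give $g^\top Q^{-1}g=\hat\tau/(1+s\hat\tau)+O(N^{-1/2})$. Summing over rows in $N=\operatorname{tr}QQ^{-1}$ gives

$$
1=\frac{\gamma\hat\tau}{1+\hat\tau}+\frac{(1+a)\lambda\hat\tau}{1+\lambda\hat\tau}+o(1).
$$

Both fractions increase strictly in $\hat\tau$. At $\hat\tau=\tau$ they equal $f$ and $1-f$. Hence $\hat\tau=\tau+o(1)$, and

$$
N^{-1}\operatorname{tr}R^\circ=\frac{(1+a)\tau}{1+\lambda\tau}+o(1)=\tau(a+f)+o(1).
$$

Rotation invariance and (F2) give the same limit for $e^\top R^\circ e$.

(b) By (F2), $\tau_i=\operatorname{tr}\Sigma(W^{(i)}+\lambda)^{-1}+O(N^{-1/2})$. This resolvent differs from $R^\circ$ by a matrix of rank at most two and norm at most one. Now use (a).

(c) Given $(\Sigma,W^\circ)$, the vector $\mathbf m$ has law $\mathcal N(0,n(1+nd_N/N)\Sigma)$. Hence $\mathbf m^\top R^\circ\mathbf m/n=(1+d\gamma)\tau+o(1)$. The claim follows from

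$$
w_z=\frac{R^\circ\mathbf m}{1+\mathbf m^\top R^\circ\mathbf m/n},\qquad
1+(1+d\gamma)\tau=\frac{\gamma(1+df)}{\gamma-f}.
$$

(d) Let primes refer to $z'\ne z$. The same conditional law, the resolvent identity and (a) give the limit

$$
\frac{d+1/\gamma}{a^2\tau\tau'}\cdot\frac{\tau-\tau'}{\lambda'-\lambda}.
$$

By (6),

$$
\frac1{\tau'}-\frac1\tau=\frac\gamma a\Big(\frac1{z'}-\frac1z\Big),\qquad
\lambda'-\lambda=\frac\gamma{a^2}\Big(\frac1{z'}-\frac1z\Big)\Big(1-\frac{zz'}r\Big).
$$

This proves the claim for $z'\ne z$. The case $z'=z$ follows by continuity, because $|\operatorname{tr}\Sigma R^\circ(R^\circ-R^{\circ\prime})|\le|\lambda-\lambda'|\operatorname{tr}\Sigma$.

(e) Condition on $\Sigma$, the indices of the bag and its centered scatter matrix. Then $\mathbf m$ and the bag sum are jointly centered Gaussian. Their cross-covariance is $n_k(1+nd_N/N)\Sigma$, where $n_k=\sum_ic_{ki}$. Apply (F2), (a) and the formula for $w^k_z$ in the proof of (c). ∎

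We next record the effect of one resampling bit. Fix a bag, drop its index, and write $u=w^k_z$ and $R_b=(\sum_ic_ix_ix_i^\top+\lambda_b)^{-1}$. With $W,\mathbf m$ referring to the pool, the normal equations give

$$
\sum_ic_ix_i(1-x_i\cdot u)=\lambda_bu,\qquad
\sum_i(1-c_i)x_i(1-x_i\cdot u)=\mathbf m-Wu-\lambda_bu.\tag{7}
$$

By Sherman–Morrison, $1-x_i\cdot u^{(i)}=(1+c_i\tau_{b,i})(1-x_i\cdot u)$, where $\tau_{b,i}$ is the bag version of $\tau_i$. Moreover,

$$
u(c^{\oplus i})-u(c)=R_bx_i\vartheta_i,\qquad
|\vartheta_i|\le|1-x_i\cdot u^{(i)}|=O(1).\tag{8}
$$

The last estimate holds because $u^{(i)}=O(\sqrt N)$ and $g_i$ is independent of $(\Sigma,\mu,u^{(i)})$.

**Lemma 3.** For $z\in(0,r_b]$,

$$
\mathbb E[V^k_z\mid D]=V_z+o(\sqrt N).
$$

Any finite collection of the variables $b_z,b^k_z$ converges, with moments, to a centered Gaussian vector. The covariance at $(z,z')$ is $\sigma_b^2/(1-zz'/r_b)$ for two statistics of the same bag. It is $\sigma^2/(1-zz'/r)$ in every other case.

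*Proof.* Since $u^{(i)}$ does not depend on $c_i$,

$$
\mathbb E\big[\{(1-p)(1+\tau_{b,i})c_i-p(1-c_i)\}(1-x_i\cdot u)\mid D\big]=0.
$$

Multiply by $x_i$ and sum. Replacing $\tau_{b,i}$ by $\tau_b$ costs at most

$$
\Vert X\Vert\max_i|\tau_{b,i}-\tau_b|\,|\mathbf 1-Xu|=o(\sqrt N).
$$

By (7),

$$
\Big(W+\lambda_b\frac{1+(1-p)\tau_b}{p}\Big)\mathbb E[u\mid D]=\mathbf m+o(\sqrt N).
$$

The penalty on the left is $\lambda_b(\gamma-f)/(\gamma_b-f)=\lambda$. Thus $\mathbb E[w^k_z\mid D]=w_z+o(\sqrt N)$. The factor in Lemma 2(c) is the same for the bag and the pool, which proves the first assertion.

Let $Y=O(\sqrt N)$ be independent of $c_k$ given $D$. By (F3) and (8),

$$
\operatorname{Var}(u\cdot Y\mid D,Y)\le\mathbb E\big[\max_i\vartheta_i^2\,\Vert X\Vert^2|Y|^2\mid D,Y\big]=o(N^2).
$$

Hence $V^k_z\cdot Y/N=V_z\cdot Y/N+o(1)$. Together with Lemma 2(d), this shows that the normalized Gram matrix of all the vectors converges to the stated covariance. Their projections on an independent uniform direction converge to the corresponding Gaussian vector. ∎

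Write $D+te/N$ for the data with every example translated by $te/N$. Centered scatter matrices do not change under translation. So Lemma 2(a) gives, for the pool and for each bag,

$$
b_z(D+te/N)-b_z(D)=t\Big(\frac1{1-z}+o(1)\Big),\tag{9}
$$

where the $o(1)$ term does not depend on $t$.

**Lemma 4.** The score $\ell=\partial_t\log(dP_t/dD)|_{t=0}$ is bounded for each $N$, and $\ell=b_r/\sigma^2+o(1)$.

*Proof.* Put $\bar x=\mathbf m/n$ and $v_N=d_N/N+1/n$. After integrating out $(\mu,\Sigma)$, the density of $P_0$ is proportional to

$$
\det\big(I+W^\circ+\bar x\bar x^\top/v_N\big)^{-(\nu+n)/2}.
$$

For $P_t$, replace $\bar x$ by $\bar x-te/N$. With $R^\circ$ taken at $\lambda=1$, this gives

$$
\ell=\frac{\nu+n}{Nv_N}\cdot\frac{e^\top R^\circ\bar x}{1+\bar x^\top R^\circ\bar x/v_N}.
$$

This is bounded because $|e^\top R^\circ\bar x|\le(\bar x^\top R^\circ\bar x)^{1/2}$. Now use $Nv_N\to a\sigma^2$, $\bar x^\top R^\circ\bar x/v_N=\tau+o(1)$ and $\tau/(1+\tau)=1/(1+a+\gamma)$. ∎

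### A.4 Statistics that short outputs cannot detect

Fix a sequence $1\le L_N=o(N)$. Call a statistic $U$ *invisible* if

$$
\sup|\mathbb E_0[UF]|\to0.
$$

The supremum runs over all deterministic $L_N$-bit ensembles and all functions $F$ of their $K$ outputs with $|F|\le1$.

**Proposition 1.** For each $z\in(0,r]$, the following statistic is invisible:

$$
U_z=b_z+(K-1)\rho_0\,b_{\rho z}-\rho_0\sum_{k=1}^Kb^k_{\rho z}.
$$

*Proof.* Add an independent bag $k=0$ whose output is constant. In this proof, $\lambda,\tau,f$ are the pool constants at $z$, and $\lambda_b$ is the bag penalty at $\rho z$. Put $R=(W+\lambda)^{-1}$ and $R_i=(W^{(i)}+\lambda)^{-1}$.

**Step 1: centered out-of-bag terms.** Conjugacy in (4) gives

$$
\mathbb E[x_i\mid D^{(i)}]=\beta\mathbf m^{(i)},
$$

$$
\Gamma_i:=\mathbb E[x_ix_i^\top\mid D^{(i)}]=\kappa(I+W^{(i)})-\beta(\kappa-\beta)\mathbf m^{(i)}\mathbf m^{(i)\top},
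$$

where

$$
\beta=\frac{d_N}{N+(n-1)d_N},\qquad\kappa=\frac{1+\beta}{\nu+n-N-2}.
$$

Indeed, given $(\Sigma,D^{(i)})$, the law of $\mu$ is $\mathcal N(\beta\mathbf m^{(i)},\beta\Sigma)$. Given $D^{(i)}$, the matrix $\Sigma$ is inverse Wishart with $\nu+n-1$ degrees of freedom and scale $I+W^{(i)}-\beta\mathbf m^{(i)}\mathbf m^{(i)\top}$. Note that $N\beta$ converges, $N\kappa\to1/(a+\gamma)$ and $\Vert\Gamma_i\Vert=O(1/N)$.

Define

$$
\Theta_i(u)=\beta\mathbf m^{(i)}-\Gamma_iu,\qquad
h_i(u)=e^\top R_i\big[x_i(1-x_i\cdot u)-\Theta_i(u)\big],
$$

$$
A^k_i=(1-c_{ki})\,h_i(w^k_{\rho z}),\qquad S_k=\sum_iA^k_i.
$$

When $c_{ki}=0$, the vector $w^k_{\rho z}$ does not involve $x_i$. Therefore

$$
\mathbb E[A^k_i\mid D^{(i)},c_0,\dots,c_K]=0.\tag{10}
$$

**Step 2: evaluation of $S_k$.** We claim that, for a constant $C_1>0$,

$$
S_k=C_1(b_z-\rho_0b^k_{\rho z})+o(1).\tag{11}
$$

Write $u=w^k_{\rho z}$ and $c=c_k$. We have $R_ix_i=(1+\tau_i)Rx_i$. Lemma 2(b) and (7) then give

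$$
\sum_i(1-c_i)R_ix_i(1-x_i\cdot u)=(1+\tau)R(\mathbf m-Wu-\lambda_bu)+o(\sqrt N).
$$

Put

$$
\Theta=\beta\mathbf m-\kappa(I+W)u+\beta(\kappa-\beta)(\mathbf m\cdot u)\mathbf m=O(N^{-1/2}).
$$

Since $x_i\cdot u=O(1)$, we have $\Theta_i(u)-\Theta=O(1/N)$. Also, $R_i-R=(1+\tau_i)Rx_ix_i^\top R$, so $\Vert\sum_i(1-c_i)(R_i-R)\Vert=O(1)$. Lemma 2(e) now gives

$$
\sum_i(1-c_i)R_i\Theta_i(u)=R\big[C_0\mathbf m-\chi(I+W)u\big]+o(\sqrt N),\qquad
\chi=\frac{\gamma-\gamma_b}{a+\gamma}\in(0,1),
$$

for a constant $C_0$. Subtracting the two sums and using (5), we obtain

$$
S_k=e^\top R\big[(1+\tau-C_0)\mathbf m-(1+\tau-\chi)Wu-((1+\tau)\lambda_b-\chi)u\big]+o(1).
$$

The choice of $\rho z$ makes the last two terms combine. From (6) and the definition of $\rho$,

$$
\lambda_b-1=(1-\chi)\frac{1-\rho z}{1-z}(\lambda-1),\qquad
(1-\chi)\frac{1-\rho z}{1-z}=1-\chi\Big(1-\frac f\gamma\Big)=1-\frac\chi{1+\tau}.
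$$

Thus $(1+\tau)\lambda_b-\chi=(1+\tau-\chi)\lambda$, and

$$
S_k=(1+\tau-C_0)\,e\cdot w_z-(1+\tau-\chi)\,e\cdot u+o(1).
$$

By Lemma 2(c), $S_k=C_1b_z-C_2b^k_{\rho z}+o(1)$ with $C_2>0$.

To find $C_1$, note that (10) gives $\mathbb E[S_kb^k_{z'}]=0$ for any $z'\le r_b$. By Lemma 3,

$$
\frac{C_1\sigma^2}{1-zz'/r}=\frac{C_2\sigma_b^2}{1-\rho zz'/r_b}.
$$

The denominators coincide. Hence $C_2=\rho_0C_1$, which proves (11).

**Step 3: fluctuations of $A=A^k$ given the data.** We claim that

$$
A_i=O(N^{-1/2}),\qquad\Vert\operatorname{Cov}(A\mid D)\Vert_F=O(N^{-1/2}).\tag{12}
$$

Put $\varepsilon_i=e^\top R_ix_i$. Since $g_i$ is independent of $(\Sigma,\mu,R_i)$, we have $\varepsilon_i=O(N^{-1/2})$. With (8), this gives $h_i(u^{(i)})=O(N^{-1/2})$, and hence the first claim.

Write $h_i(u)=h_i(0)-(Hu)_i$, where row $i$ of $H$ is $(\varepsilon_ix_i-\Gamma_iR_ie)^\top$. The matrix $H$ depends only on $D$. Let $\Vert\cdot\Vert_{(s)}$ denote the Schatten $s$-norm. Then

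$$
\Vert H\Vert_{(8)}\le\Vert X\Vert\Big(\sum_i\varepsilon_i^8\Big)^{1/8}+\Big(\sum_i\Vert\Gamma_i\Vert^2\Big)^{1/2}=O(N^{-3/8}).
$$

Let $J_{ij}=A_i(c^{\oplus j})-A_i(c)$. By (8), $J$ agrees off the diagonal with

$$
J'=-\operatorname{diag}(1-c)\,HR_bX^\top\operatorname{diag}(\vartheta).
$$

Hölder's inequality gives

$$
\Vert J'\Vert_{(4)}\le\Vert H\Vert_{(8)}\Vert X\Vert\Big(\sum_j\vartheta_j^8\Big)^{1/8}=O(N^{-1/4}).
$$

The diagonal part of $J'$ has no larger Schatten norm, and $J_{ii}=\pm h_i(u^{(i)})=O(N^{-1/2})$. Hence $\Vert J\Vert_{(4)}=O(N^{-1/4})$.

Applying (F3) to every linear functional of $A$ gives $\operatorname{Cov}(A\mid D)\preceq\mathbb E[JJ^\top\mid D]$. Since $\Vert JJ^\top\Vert_F=\Vert J\Vert_{(4)}^2$, the second claim follows.

**Step 4: what an output reveals about its bag.** Let $\mathsf M_l$ be the output of member $l$. Put

$$
\pi_{li}=\mathbb E\Big[\frac{c_{li}-p}{1-p}\,\Big|\,D,\mathsf M_l\Big],\qquad
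\Xi_l=\mathbb E[\pi_l\pi_l^\top\mid D].
$$

Below, $C$ denotes constants that do not depend on $N$ or on the ensemble. We have $|\pi_{li}|\le C$. Conditional expectation reduces covariance, so $\Vert\Xi_l\Vert\le p/(1-p)$.

For each fixed $D$, the bits $c_{li}$ are independent. Their mutual informations with the output therefore satisfy

$$
\sum_i\mathrm I(c_{li};\mathsf M_l)\le\mathrm I(c_l;\mathsf M_l)\le L_N\log2.
$$

Pinsker's inequality gives $\operatorname{tr}\Xi_l\le CL_N$. Consequently,

$$
\Vert\Xi_l\Vert\le C,\qquad\Vert\Xi_l\Vert_F\le C\sqrt{L_N}.\tag{13}
$$

**Step 5: an exact identity and its expansion.** If example $i$ belongs to none of the bags $1,\dots,K$, then $F$ does not involve $x_i$. So (10) gives, for each $k=0,\dots,K$,

$$
\mathbb E\Big[F\sum_iA^k_i\prod_{l\in[K]\setminus\{k\}}\frac{1-c_{li}}{1-p}\Big]=0.
$$

Given $D$, each output is a function of its own $c_l$. The bags therefore remain independent given $D$ and all outputs. With $\hat A=\mathbb E[A^k\mid D,\mathsf M_k]$, the identity becomes

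$$
\mathbb E\Big[F\sum_i\hat A_i\prod_{l\in[K]\setminus\{k\}}(1-\pi_{li})\Big]=0.\tag{14}
$$

Expand the product. The term of degree zero is $\mathbb E[FS_k]$.

For the terms of degree one, put $\bar A=\mathbb E[A^k\mid D]$, which does not depend on $k$. Conditional independence, (12) and (13) give

$$
\mathbb E\big((\hat A-\bar A)\cdot\pi_l\big)^2
\le\mathbb E\operatorname{tr}\big(\operatorname{Cov}(A^k\mid D)\,\Xi_l\big)
\le C\sqrt{L_N/N}.
$$

A term of higher degree contains two distinct indices $l,l'\ne k$. It has the form $Y\cdot\pi_l$, where $Y$ is independent of $\pi_l$ given $D$ and $|Y_i|\le C|\hat A_i\pi_{l'i}|$. By (12), (13) and Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb E(Y\cdot\pi_l)^2
&\le C\,\mathbb E\sum_i\mathbb E[\hat A_i^2\mid D]\,(\Xi_{l'})_{ii}\\
&\le C\sqrt{L_N}\Big(\sum_i\mathbb E(A^k_i)^4\Big)^{1/2}
\le C\sqrt{L_N/N}.
\end{aligned}
$$

There are at most $2^K$ terms. Thus (14) gives, uniformly over ensembles and $F$,

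$$
\mathbb E[FS_k]=\sum_{l\in[K]\setminus\{k\}}\mathbb E[F\,\bar A\cdot\pi_l]+o(1),\qquad k=0,\dots,K.
$$

Add these equations for $k=1,\dots,K$ and subtract $K-1$ times the equation for $k=0$. The sums on the right cancel. Hence $\sum_{k\ge1}S_k-(K-1)S_0$ is invisible.

Bag $0$ is independent of $(D,F)$, so we may replace $S_0$ by $\mathbb E[S_0\mid D]$. By (11), Lemma 3 and (5), this equals $C_1(b_z-\rho_0b_{\rho z})+o(1)$. Substituting (11) for the other $S_k$ shows that $C_1U_z$ is invisible. ∎

### A.5 The sufficient statistic

For $z\in(0,r]$, let $\mathsf k_z=(z^jr^{-j/2})_{j\ge0}\in\ell^2$. Then

$$
\langle\mathsf k_z,\mathsf k_{z'}\rangle=\frac1{1-zz'/r}.
$$

These vectors have dense span. Indeed, a vector orthogonal to all of them defines a power series on $|z|<\sqrt r$ that vanishes on $(0,r]$.

Let $\Lambda=\operatorname{diag}(\rho_0\rho^j)_{j\ge0}$, so that $\Lambda\mathsf k_z=\rho_0\mathsf k_{\rho z}$. To a finite combination $\phi=\sum_s\phi_s\mathsf k_{z_s}$ associate

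$$
\psi^k=\frac{\rho_0}{\sigma^2}\sum_s\phi_sb^k_{\rho z_s},\qquad\Psi=\sum_{k=1}^K\psi^k.
$$

The preceding results give three facts.

- By Lemma 3, $\Psi$ is asymptotically centered Gaussian under $P_0$, with variance $K\sigma^{-2}\langle\Lambda\phi,(I+(K-1)\Lambda)\phi\rangle$.
- By (9), translation by $te/N$ changes each $\psi^k$ by $t(\sigma^{-2}\langle\Lambda\phi,\mathsf k_r\rangle+o(1))$.
- By Lemmas 3 and 4, $\ell-\Psi-\sigma^{-2}\sum_s\phi_sU_{z_s}$ has limiting $L^2$ norm $\sigma^{-1}\Vert\mathsf k_r-(I+(K-1)\Lambda)\phi\Vert$.

Let $\phi$ tend to $\phi_*=(I+(K-1)\Lambda)^{-1}\mathsf k_r$. The last norm tends to zero. The variance of $\Psi$ and its response to translation both tend to

$$
\mathcal I=\frac K{\sigma^2}\langle\Lambda\phi_*,\mathsf k_r\rangle=\frac{\eta_K}{\sigma^2(1-r)}.
$$

Since $1-r=a(1+a+\gamma)/((1+a)(a+\gamma))$, we have

$$
t_*^2\,\mathcal I=\omega^2\eta_K.\tag{15}
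$$

Now choose $\phi=\phi_N\to\phi_*$ sufficiently slowly. By Proposition 1 and a diagonal argument, the resulting statistics have the following properties under $P_0$.

- **(P1)** $\ell-\Psi$ is invisible.
- **(P2)** $\Psi$ converges in law to $\mathcal N(0,\mathcal I)$, and each $\psi^k$ is bounded in $L^2$.
- **(P3)** $\psi^k(D+te/N)-\psi^k(D)=t\,\mathcal J^k_N$, where $\mathcal J^k_N\to\mathcal I/K$ in $L^2$.

### A.6 Proof of Theorem 1

**Part 1.** Take a deterministic $L_N$-bit ensemble for (4). Append to output $k$ the value of $\psi^k$, clipped to $[-N,N]$ and rounded to a multiple of $1/N$. This adds $O(\log N)$ bits, and we construct $\Psi$ for the enlarged budget. The sum $\Psi'$ of the appended values is a function of the outputs. By (P2) and (P3), $\mathbb E_t|\Psi-\Psi'|\to0$ uniformly for $|t|\le2/\Delta$.

Fix $T>0$ and a function $F$ of the enlarged outputs with $|F|\le1$. Put

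$$
G_t=F\,\mathbf 1\{|\Psi'|\le T\}\exp(-t\Psi'+t^2\mathcal I/2).
$$

Lemma 4 justifies differentiation under the integral, which gives

$$
\frac d{dt}\mathbb E_tG_t=\mathbb E_t\big[\big(\ell(D-te/N)-\Psi'+t\mathcal I\big)G_t\big].
$$

Write $D=D_0+te/N$ with $D_0\sim P_0$. By (P3), the factor multiplying $G_t$ equals $(\ell-\Psi)(D_0)$ up to an error vanishing in $L^1$. As functions of $D_0$ and the bags, the outputs again form an ensemble with the same budget. Hence (P1) shows that the derivative tends to zero, uniformly in $t$, $F$ and the ensemble.

Integrate from $0$ to a given $t$. The factor $\exp(t\Psi'-t^2\mathcal I/2)$ is bounded on $\{|\Psi'|\le T\}$, so it can be absorbed into $F$. We obtain, with the same uniformity,

$$
\mathbb E_t\big[F\,\mathbf 1\{|\Psi'|\le T\}\big]
=\mathbb E_0\big[F\,\mathbf 1\{|\Psi'|\le T\}\exp(t\Psi'-t^2\mathcal I/2)\big]+o(1).
$$

Apply this at $\pm t$, for $t\ge0$, with $F=\mathbf 1\{\hat y=1\}$:

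$$
\begin{aligned}
P_t(\hat y=1)-P_{-t}(\hat y=1)\le{}&
\exp(-t^2\mathcal I/2)\,\mathbb E_0\big[2\sinh(t\Psi')\,\mathbf 1\{0\le\Psi'\le T\}\big]\\
&+P_t(|\Psi'|>T)+o(1).
\end{aligned}
$$

Let $N\to\infty$ with $t\to t_*$, and then let $T\to\infty$. By (P2) and (P3), the right side tends to $2\Phi(t_*\sqrt{\mathcal I})-1$. The balanced accuracy is one half of one plus the left side, so its limit superior is at most $\Phi(t_*\sqrt{\mathcal I})$.

This bound is uniform over ensembles, and it does not depend on $e$ by rotation invariance. We may therefore average it over $\mathcal C$ and the seed. Lemma 1 and (15) prove part 1.

**Part 2.** We express $b^k_z$ in the original coordinates. By Lemma 1,

$$
b^k_z=\frac{n_k}{a\gamma_b\tau_b|\tilde\xi|}\,
\xi^\top(W^{-,k}+\lambda_b\Omega)^{-1}(\bar x^+-\bar x^k+\delta_N\xi).
$$

Put $\zeta=\xi^\top(W^{-,k}+\lambda_b\Omega)^{-1}\xi$. It equals $|\tilde\xi|^2e^\top R^\circ e$, with $R^\circ$ the centered resolvent of the bag. Lemmas 1 and 2(a) give $\lambda_b\zeta\to(1-f)/(1+a)<1$ in probability. By Sherman–Morrison,

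$$
\xi^\top(W^{-,k}+\lambda_b\Omega)^{-1}=(1-\lambda_b\zeta)\,\xi^\top\big(W^{-,k}+\lambda_b(I+W^+)\big)^{-1}.
$$

Also, $n_k/N$ and $n_k\delta_N$ converge. Hence there are constants $C_z>0$ and $C'_z$ such that

$$
b^k_z-C_z\,\hat s^k_{\lambda_b}(x)-C'_z\to0\quad\text{in probability}.\tag{16}
$$

For fixed $\phi$, replace each $b^k_z$ in $\psi^k$ by this affine function of $x$. The joint limiting law is unchanged. Now let $\phi_N\to\phi_*$ slowly. Given $y$, the sum of the resulting logits converges in law to $\mathcal N(yt_*\mathcal I,\mathcal I)$. Both class accuracies therefore tend to $\Phi(t_*\sqrt{\mathcal I})=\Phi(\omega\sqrt{\eta_K})$.

The individual logits are tight, and the limit of their sum has no atom. So clipping and rounding as in part 1 have no asymptotic effect.

**Part 3.** Take $\Psi=\Psi'=b_r/\sigma^2$ and $\mathcal I=1/(\sigma^2(1-r))$. Lemma 4 gives $\ell-\Psi\to0$ in $L^1$. Lemma 3 gives the limit $\mathcal N(0,\mathcal I)$, and (9) gives the response $\mathcal I$ to translation. The proof of part 1 then applies to every bounded function $F$ of $D$, and yields the bound $\Phi(t_*\sqrt{\mathcal I})=\Phi(\omega)$.

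The sign of $b_r$ attains this bound on both classes. By the pooled version of (16), so does $\hat s_1$ with a constant threshold. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

Write $\Lambda_j=\rho_0\rho^j$.

**Part 1.** Since $\rho_0\in(0,1)$,

$$
1-\eta_K=(1-r)\sum_jr^j\frac{1-\Lambda_j}{1+(K-1)\Lambda_j}
\asymp\sum_jr^j\min\Big\{1,\frac1{K\rho^j}\Big\}.
$$

With $j_0=\lfloor\log K/\log(1/\rho)\rfloor$, the last sum equals

$$
K^{-1}\sum_{j\le j_0}(r/\rho)^j+\sum_{j>j_0}r^j.
$$

Here $\rho^{j_0}\asymp K^{-1}$ and $r^{j_0}\asymp K^{-\theta}$. The cases $r>\rho$, $r=\rho$ and $r<\rho$ give the three rates. The derivative of $\eta\mapsto\Phi(\omega\sqrt\eta)$ is positive and continuous on $[\eta_1,1]$, which gives the statement about the gap.

**Part 2.** Let $J$ be geometric with $\mathbb P(J\ge j)=r^j$. Then

$$
\mathbb E\frac{K\Lambda_J}{1+K\Lambda_J}\le\eta_K\le\mathbb E\min\{1,K\Lambda_J\}.\tag{17}
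$$

As $\alpha^+\to0$, the variable $\alpha^+J$ converges in law to an exponential variable of rate $1+1/\alpha^-$, and $\rho\to1/2$. Moreover, $\rho_0\in[1/2,1]$ for every $\Delta$, because $d\ge1/\alpha^+=1/\gamma_b$. Therefore, in probability and uniformly in $\Delta$,

$$
\alpha^+\log_2(K\Lambda_J)-(x-\alpha^+J)\to0.
$$

Both sides of (17) thus tend to the probability that the exponential variable is below $x$.

**Part 3.** For any $\alpha^+$, the number $\omega$ ranges over $(0,\infty)$ as $\Delta$ varies. Choose $\Delta$ so that $\omega$ keeps a fixed value with $\Phi(\omega)\ge1-\epsilon$. By (17), $\eta_K\le K(1-r)/(1-r\rho)$, which tends to zero as $\alpha^+\to0$. ∎

For the numerical example in Section 4.1, (17) gives, for every integer $j\ge0$,

$$
\eta_K\le1-r^j+\frac{(1-r)K(r\rho)^j}{1-r\rho}.
$$

There $r=1/1.0605$ and $\rho=0.505$. Take $j=7$ for $K=100$ and $j=21$ for $K=10^6$.

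### B.2 Proof of Theorem 3

**Necessity.** The individual logits of a regular learner are tight, by the case $K=1$ of Definition 3. Rounding them to $O(\log N)$ bits therefore preserves the limiting law of their average. Thresholding the average at $B$, with the appropriate orientation, gives limiting balanced accuracy $\Phi(|m|/\sqrt{q+v/K})$. By Theorem 1,

$$
\frac{m^2}{q\,\omega^2}\le\eta_K\Big(1+\frac v{qK}\Big)\le1-(1-\eta_K)+\frac v{qK}
\qquad\text{for every }K.\tag{18}
$$

If $\theta\le1$, Theorem 2 gives $K(1-\eta_K)\to\infty$. The right side of (18) is then below one for some $K$. By the Neyman–Pearson lemma for the laws $\mathcal N(B\pm m,q)$,

$$
\mathcal F_\infty\le\Phi(|m|/\sqrt q)<\Phi(\omega).
$$

For $\theta<1$, take $K=\lceil C'(1+v/q)^{1/(1-\theta)}\rceil$ with $C'$ sufficiently large. The last term of (18) is then at most $(1-\eta_K)/2$, which gives the stated bound.

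**Sufficiency.** Suppose $\theta>1$, that is, $r<\rho$. Put $\mathsf k^b_z=(z^jr_b^{-j/2})_{j\ge0}$. As in Appendix A.5, the vectors with $z\in(0,r_b]$ have dense span in $\ell^2$. The vector $\mathsf k^b_r$ also belongs to $\ell^2$, since its squared norm is $1/(1-r/\rho)$.

Choose finite combinations $\sum_s\phi_s\mathsf k^b_{z_s}$, with $z_s\le r_b$, that converge to $\mathsf k^b_r$. Applying the bounded operator $\operatorname{diag}(\rho^{j/2})$ shows that $\sum_s\phi_s\mathsf k_{z_s}\to\mathsf k_r$.

Use $\sum_s\phi_sb^k_{z_s}$ as the logit of member $k$, in its affine form (16). Let the approximation improve slowly with $N$, using one diagonal sequence for all $K$. By Lemma 1, Lemma 3 and (9), any finite number of these logits are asymptotically jointly Gaussian given $y$. Their means, variances and pairwise covariances are, respectively,

$$
\frac{y\,t_*}{1-r},\qquad\frac{\sigma_b^2}{1-r/\rho},\qquad\frac{\sigma^2}{1-r}.
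$$

The learner is therefore regular, with

$$
B=0,\qquad m=\frac{t_*}{1-r},\qquad q=\frac{\sigma^2}{1-r},\qquad v=\frac{\sigma_b^2}{1-r/\rho}-q\in(0,\infty).
$$

Finally, $m^2/q=t_*^2/(\sigma^2(1-r))=\omega^2$, so $\mathcal F_\infty=\Phi(\omega)$. ∎
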